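\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nx}[1]{\left\|#1\right\|_{(x)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[$U$-statistics with Gaussian data]{An almost sure ergodic theorem for $U$-statistics of order two with Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a $U$-statistic of order two with a bounded Borel kernel converges almost surely to the mean of the kernel under the product law, for every real-valued stationary ergodic Gaussian sequence. No continuity of the kernel and no decay rate of the covariances is required. If the two-dimensional densities are uniformly bounded, a moment of order $p>2$ under the product law can replace boundedness. Without this condition, almost sure convergence can fail even for a kernel that is continuous off the diagonal and has uniformly bounded exponential moments. The main tool is a maximal inequality for a Gaussian sequence conditioned on one of its values.
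\end{abstract}
\maketitle

\section{Introduction}

Let $(X_t)_{t\in\Z}$ be a stationary ergodic process with marginal law $F$. The ergodic theorem for $U$-statistics of order two is the assertion that
\begin{equation}\label{eq:U}
U_n(h):=\frac1{\binom n2}\sum_{1\leq i<j\leq n}h(X_i,X_j)\longrightarrow\iint h(x,y)\,dF(x)\,dF(y)\quad\text{almost surely.}
\end{equation}
It holds for independent data and every integrable symmetric kernel (Hoeffding \cite{H}), but under dependence it can fail for bounded kernels. Aaronson et al.\ \cite{A} proved it for kernels dominated by a product of integrable functions, provided that $F$ is discrete, or $h$ is almost everywhere continuous, or the process is weakly Bernoulli. Arcones \cite{Ar} treated unbounded kernels under absolute regularity, and Borovkova, Burton and Dehling \cite{BBD} studied convergence in probability.

Dehling, Giraudo and Voln\'y \cite{DGV} obtained $L^1$ convergence in \eqref{eq:U} under uniform integrability and either of two conditions. Their condition (A.1) asks that $h$ be symmetric and almost everywhere continuous. Their condition (A.2) allows any integrable kernel, but asks that the pairs $(X_0,X_t)$, $t\geq1$, have uniformly bounded densities. They also gave a bounded kernel for which $U_n(h)$ has no limit. In that example $X_j$ is a function of $X_i$, and the kernel reads the lag $j-i$ from the pair. Gaussian sequences are the natural setting in which this cannot happen. For them, the density condition in (A.2) says that the correlations stay away from $\pm1$. Giraudo \cite[Corollary 1.7]{G} proved $L^p$ convergence of $U$-statistics of any order for ergodic Gaussian sequences under such a non-degeneracy condition.

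This raises the question whether any ergodic Gaussian sequence can violate \eqref{eq:U} for a bounded Borel kernel. The almost sure results quoted above require either a regular kernel or an absolutely regular process, and for Gaussian sequences the latter forces the existence of a spectral density. The study of long-range dependent Gaussian data in \cite{DT} assumes regularly varying covariances and kernels of bounded variation. An ergodic Gaussian sequence, however, can have any symmetric atomless spectral measure. It may be determined by its past, and its correlations may tend to $1$ along a subsequence.

In this note we show that the answer is no: \eqref{eq:U} holds for every real-valued ergodic Gaussian sequence and every bounded Borel kernel. We also examine whether the two $L^1$ results of \cite{DGV} become almost sure results for Gaussian data. Under (A.2) they do, if the kernel has a moment of order $p>2$. Under (A.1) they do not, however strong the moment assumption (Section~\ref{sec:ex}). Our proof is specific to order two and to real-valued data. We leave open the case of higher orders and that of Gaussian vectors.

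\section{Almost sure convergence for Gaussian data}

From now on, $(X_t)_{t\in\Z}$ is a real stationary Gaussian sequence with mean $0$ and variance $1$. Thus $F$ is the standard normal law. Its density is denoted by $\gamma$, and $\|f\|$ is the norm in $L^2(F)$. We write
\[
r(t)=\E[X_0X_t]=\int e^{it\theta}\,d\mu(\theta),\qquad \sigma_t=\sqrt{1-r(t)^2}.
\]
The sequence is ergodic if and only if $\mu$ has no atoms \cite[Chapter 14]{CFS}, that is, if and only if $n^{-1}\sum_{t=1}^nr(t)^2\to0$.

\begin{Theorem}\label{thm:main}
Let $(X_t)$ be ergodic and let $h\colon\R^2\to\R$ be a Borel function, not necessarily symmetric. Then \eqref{eq:U} holds under either of the following assumptions:
\begin{enumerate}
\item[(G.1)] $h$ is bounded or, more generally, $|h(x,y)|\leq g(x)g(y)$ for some $g\in L^1(F)$;
\item[(G.2)] $\sup_{t\geq1}|r(t)|<1$ and $h\in L^p(F\times F)$ for some $p>2$.
\end{enumerate}
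Under \textup{(G.2)} the convergence also takes place in $L^1$.
\end{Theorem}

Assumption (G.2) allows the kernel $\log|x-y|$ of the Takens estimator. The $L^1$ statement is false for $p<2$: if $r(1)>p-1\geq0$, then $h(x,y)=\exp\big((x+y)^2/(4+4r(1))\big)$ belongs to $L^p(F\times F)$, while $\E[h(X_0,X_1)]=\infty$.

We shall condition on one of the two arguments of $h$. Let $\PP_x$ be the law of the sequence given $X_0=x$, that is, the law of $(X_t+r(t)(x-X_0))_t$. For a given $f$, Birkhoff's theorem applies under $\PP_x$ for almost every $x$. This is not enough, since we need it for $f=h(\cdot,x)$, which depends on $x$. We therefore prove a maximal inequality that is valid for \emph{every} $x$. Define
\[
\nx G=\big(\gamma(x)\,\E_x[G^2]\big)^{1/2},\qquad
D(t)=\frac{1+r(2t)}2-r(t)^2,\qquad w(t)=D(t)^J,\quad J=1000.
\]
The number $D(t)$ is the variance of $\cos t\theta$ under $\mu$, and $0\leq w(t)\leq D(t)\leq\sigma_t^2\leq1$. We have not tried to optimize $J$.

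\begin{Theorem}\label{thm:max}
There is an absolute constant $C$ such that for every stationary standard Gaussian sequence, ergodic or not, every $x\in\R$ and every $f\in L^2(F)$,
\[
\nx{\sup_{n\geq1}\frac1n\sum_{t=1}^nw(t)\,|f(X_t)|}\leq C\|f\|.
\]
\end{Theorem}

The proof is given in Section~\ref{sec:max}.

\begin{Corollary}\label{cor:pinned}
Let $(X_t)$ be ergodic and let $f$ be a Borel function. Assume that $f$ is bounded, or that $f\in L^2(F)$ and $\sup_{t\geq1}|r(t)|<1$. Then for every $x\in\R$, we have $n^{-1}\sum_{t=1}^nf(X_t)\to\int f\,dF$, $\PP_x$-almost surely.
\end{Corollary}

\begin{proof}
Ergodicity implies that $D(t)\geq1/4$ on a set of density one. We also claim that
\begin{equation}\label{eq:infD}
r^*:=\sup_{t\geq1}|r(t)|<1\quad\Longrightarrow\quad\inf_{t\geq1}D(t)>0.
\end{equation}
Write $r(t)=\cos\alpha$. The Chebyshev polynomial of degree $j$ is $j^2$-Lipschitz on $[-1,1]$, so $|r(jt)-\cos j\alpha|\leq j^2\sqrt{D(t)}$. By Dirichlet's approximation theorem, $\cos j\alpha\geq(1+r^*)/2$ for some $1\leq j\leq j_0$, where $j_0$ depends only on $r^*$. Hence $\sqrt{D(t)}\geq(1-r^*)/(2j_0^2)$.

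For a bounded Lipschitz function $g$, the conclusion follows from Birkhoff's theorem, the description of $\PP_x$ and the convergence $n^{-1}\sum_{t\leq n}|r(t)|\to0$. Under either assumption on $f$, there is a constant $C'$, independent of $g$, such that
\[
\limsup_n\frac1n\sum_{t=1}^n|f-g|(X_t)\leq C'\sup_n\frac1n\sum_{t=1}^nw(t)|f-g|(X_t).
\]
We conclude by Theorem~\ref{thm:max}, letting $g\to f$ in $L^2(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be the shift. As in \cite{DGV,G}, we write
\[
U_n(h)=\frac1{\binom n2}\sum_{j=1}^{n-1}j\,V_j\circ T^{j+1},\qquad V_j=\frac1j\sum_{t=1}^jh(X_{-t},X_0).
\]
Suppose that $h$ is bounded or that (G.2) holds. The reversed sequence has the same law as $(X_t)$. So Corollary~\ref{cor:pinned} and Fubini's theorem give $V_j\to V:=\int h(y,X_0)\,dF(y)$ almost surely.

Moreover, $\sup_j|V_j|$ is integrable. This is clear for bounded $h$. Under (G.2), Theorem~\ref{thm:max} and \eqref{eq:infD} give
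\[
\E\Big[\sup_j|V_j|\Big]\leq C'\int\gamma(x)^{1/2}\,\|h(\cdot,x)\|\,dx,
\]
which is finite by H\"older's inequality, since $\gamma^{1/2}=\gamma^{1/p}\gamma^{1/2-1/p}$ and $p>2$. By Maker's theorem \cite{Mak}, these two properties imply that $n^{-1}\sum_{j\leq n}V_j\circ T^{j+1}\to\E[V]$ almost surely and in $L^1$. A summation by parts gives the same limit for $U_n(h)$.

Finally, let $|h(x,y)|\leq g(x)g(y)$ and put $h_R(x,y)=h(x,y)\mathbf 1_{g(x)\leq R}\mathbf 1_{g(y)\leq R}$. By Birkhoff's theorem,
\[
\limsup_n|U_n(h)-U_n(h_R)|\leq2\int g\,dF\int_{\{g>R\}}g\,dF\quad\text{almost surely.}
\]
Since $h_R$ is bounded, it remains to let $R\to\infty$.
\end{proof}

\section{Proof of the maximal inequality}\label{sec:max}

The proof has three parts. We first transfer $L^2$ estimates from $\PP$ to $\PP_x$, with a small loss in the exponent. We then bound the maximal function when the Hermite degrees of $f$ lie in one band. Finally we sum over the bands, using the fact that on most of them the sequence behaves like a periodic one. The general plan of decomposing in frequency and absorbing logarithmic losses by power gains is familiar from Bourgain \cite{Bo}.

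Throughout, $x$ is fixed and $C$ denotes absolute constants. Unmarked norms $\|\cdot\|_p$ refer to $\PP$. If $\sigma_t>0$, the joint density of $(X_0,X_t)$ at $(x,y)$ is at most $\gamma(y)/\sigma_t$. Hence
\begin{equation}\label{eq:triv}
\nx{f(X_t)}\leq\sigma_t^{-1/2}\|f\|,\qquad\nx{w(t)f(X_t)}\leq\|f\|.
\end{equation}
Let $n$ range over the powers of $2$, and put
\[
\omega_n(t)=\frac1n\Big(1-\frac{|t|}n\Big)_+,\qquad B_nf=\sum_{t\in\Z}\omega_n(t)w(t)f(X_t).
\]
The weights $\omega_n(t)$ sum to $1$. If $2m\leq n<4m$, then $\omega_n\geq1/(8m)$ on $[1,m]$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\nx{\max_n|B_nf|}\leq C\|f\|.
\end{equation}
By monotone convergence and \eqref{eq:triv}, we may restrict $n$ to a finite set and assume that $f$ is a polynomial.

Only finitely many $X_t$ are then involved. We write them as linear forms in independent standard normal variables, the first of which is $X_0$. Passing to $\PP_x$ amounts to giving this variable the value $x$, so identities between polynomials remain valid under $\PP_x$.

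Let $H_a$ be the orthonormal Hermite polynomials, so that $\E[H_a(X_0)H_b(X_t)]=\delta_{ab}\,r(t)^a$. Write $f=f_0+\dots+f_S$, where $f_0$ has degree less than $4$ and $f_s$ collects the Hermite degrees in $[4^s,4^{s+1})$ for $s\geq1$.

The term $f_0$ satisfies \eqref{eq:goal}. Indeed, $|f_0(y)|\leq C\|f\|(1+|y|^3)$. The description of $\PP_x$ and the $L^2$ maximal ergodic theorem for $|X_t|^3$ then give the bound $C\gamma(x)^{1/2}(1+|x|^3)\|f\|\leq C\|f\|$.

For $s\geq1$, we set
\[
\phi(n,s)=\sum_t\omega_n(t)\,r(t)^{4^s}\in(0,1].
\]
This quantity is nonincreasing in $s$. We say that $(n,s)$ has \emph{level} $l\geq0$ if
\[
\frac1{2Q}<\phi(n,s)\leq\frac1Q,\qquad\text{where }Q=2^l.
\]

\subsection{From the stationary law to the conditional law}

The first lemma explains the choice of $D$. Its bound does not deteriorate when $X_t$ and $X_u$ are almost equal.

\begin{Lemma}\label{lem:geom}
For all $t,u\in\Z$, we have $\Var(X_0\mid X_t,X_u)\geq\frac19\min\{D(t),D(u)\}$.
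\end{Lemma}

\begin{proof}
Let $a,b\in\R$ and $\eps=\|X_0-aX_t-bX_u\|_2=\|1-ae^{it\theta}-be^{iu\theta}\|_{L^2(\mu)}$. By symmetry, we may assume that $|a|\geq|b|$. If $|a|\leq1/3$, then $\eps\geq1/3$. Otherwise, consider
\[
|1-ae^{it\theta}|^2-|be^{iu\theta}|^2=1+a^2-b^2-2a\cos t\theta.
\]
In $L^2(\mu)$, the left-hand side has norm at most $(1+|a|+|b|)\eps\leq5|a|\eps$. The right-hand side has norm at least $2|a|\sqrt{D(t)}$. Thus $\eps\geq\frac25\sqrt{D(t)}$.
\end{proof}

\begin{Lemma}\label{lem:trace}
Let $\beta=1-1/(2J)$. If $g$ is a polynomial with $\|g\|\leq1$ and $G=\sum_tc_tw(t)g(X_t)$ is a finite sum with $\sum_t|c_t|\leq2$, then $\nx G\leq C\|G\|_2^\beta$.
\end{Lemma}

\begin{proof}
Let $\Psi(x)=\nx G^2$, so that $\int\Psi=\|G\|_2^2$. If $w(t)w(u)>0$, let $p_{t,u}$ be the conditional density of $X_0$ given $(X_t,X_u)$. Then
\[
\Psi(x)=\sum_{t,u}c_tc_uw(t)w(u)\,\E\big[g(X_t)g(X_u)\,p_{t,u}(x)\big].
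\]
Put $j=2J-1$. The $j$-th derivative of a normal density with variance $v$ is bounded by $Cv^{-J}$. Lemma~\ref{lem:geom} therefore gives $w(t)w(u)|p_{t,u}^{(j)}|\leq C$, and so $|\Psi^{(j)}|\leq C$ on $\R$.

Apply Taylor's formula on $[x,x+\eps]$, together with the equivalence of norms on polynomials of degree less than $j$. This yields $\Psi(x)\leq C(\eps^{-1}\int\Psi+\eps^j)$ for every $\eps>0$. Optimizing in $\eps$ gives $\Psi(x)\leq C(\int\Psi)^{j/(j+1)}$, and $j/(j+1)=\beta$.
\end{proof}

\begin{Lemma}\label{lem:clock}
Let $(Z_t)$ be a stationary square integrable sequence and let $\nu_0$ be a positive measure on the circle, of finite mass $m$. There is a nonincreasing function $\tau$ on the powers of $2$, with
\[
0\leq\tau(n)\leq m^2\sum_t\omega_n(t)\,|\E[Z_0Z_t]|,
\]
that has the following property. Whenever $a(t)=\int e^{it\theta}d\nu(\theta)$ for a complex measure $\nu$ with $|\nu|\leq\nu_0$, the sums $A_n=\sum_t\omega_n(t)a(t)Z_t$ satisfy
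\[
\|A_n\|_2^2\leq\tau(n),\qquad\|A_n-A_{n'}\|_2^2\leq|\tau(n)-\tau(n')|.
\]
\end{Lemma}

\begin{proof}
Let $\mu_Z$ be the spectral measure of $(Z_t)$ and write $\hat c(\theta)=\sum_tc_te^{it\theta}$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\Big\|\sum_tc_ta(t)Z_t\Big\|_2^2\leq m\int|\hat c|^2\,d(\nu_0*\mu_Z).
\]
We have $\hat\omega_n(\theta)=|n^{-1}\sum_{t=1}^ne^{it\theta}|^2\in[0,1]$ and $\hat\omega_{2n}(\theta)=\hat\omega_n(\theta)\cos^2(n\theta/2)$. Hence $\hat\omega_n^2\leq\hat\omega_n$, and $(\hat\omega_n-\hat\omega_{n'})^2\leq\hat\omega_n-\hat\omega_{n'}$ for $n<n'$. We take $\tau(n)=m\int\hat\omega_n\,d(\nu_0*\mu_Z)$. Expanding $\hat\omega_n$ gives the upper bound on $\tau$.
\end{proof}

The sequence $w$ is the Fourier transform of a measure $\nu_w$ of total variation at most $2^J$. Let $g$ be a polynomial with $\|g\|\leq1$ whose Hermite degrees are all at least $4^s$. Then $|\E[g(X_0)g(X_t)]|\leq r(t)^{4^s}$. By Lemmas~\ref{lem:trace} and~\ref{lem:clock}, there is a nonincreasing function $\kappa$ such that
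\begin{equation}\label{eq:L2}
0\leq\kappa(n)\leq C\phi(n,s),\qquad\nx{B_ng}^2\leq C\kappa(n)^\beta,\qquad\nx{B_ng-B_{n'}g}^2\leq C|\kappa(n)-\kappa(n')|^\beta.
\end{equation}

\subsection{One band of Hermite degrees}

We use the following bound. Let $\Xi$ be the maximum of the absolute values of finitely many polynomials of degree at most $d$ in independent standard normal variables, and let $W$ be one of these variables. Then
\begin{equation}\label{eq:poly}
\gamma(z)\,\E[\Xi^2\mid W=z]\leq C(d+1)\,\E[\Xi^2]\qquad(z\in\R).
\end{equation}
Indeed, a polynomial $P$ of degree at most $d$ in one variable satisfies $P(z)^2\leq\|P\|^2\sum_{a\leq d}H_a(z)^2$, and $\gamma H_a^2\leq C$ by Cram\'er's inequality \cite[22.14.17]{AS}. Apply this with the other variables fixed, take the maximum, and integrate.

\begin{Lemma}\label{lem:holder}
Let $s\geq1$ and let $(n^*,s)$ have level $l$. There are a nonincreasing function $\tau$ with values in $[0,1]$ and a random variable $\Xi$ such that $\nx\Xi\leq CQ^{64}\|f_s\|$ and
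\[
|B_nf_s-B_{n'}f_s|\leq\Xi\,|\tau(n)-\tau(n')|^{1/8}\qquad(n,n'\leq n^*).
\]
\end{Lemma}

\begin{proof}
We may treat the even and odd parts of $f_s$ separately and average the two functions $\tau$. So let $f_s=\sum_ab_aH_a$, where $\|f_s\|=1$ and all the degrees $a$ have the same parity. Let $N\in\{4^{s+3},4^{s+3}+1\}$ have this parity too.

First step: an expansion around $X_u$. Write $r=r(t-u)$, $p=1-r^2$ and $X_t=rX_u+\sqrt p\,\xi$, where $\xi$ is standard normal and independent of $X_u$. Put
\[
Y_{u,k}(t)=\binom Nk^{1/2}r^{N-k}p^{k/2}H_k(\xi).
\]
This is a polynomial of degree at most $k$ in $X_t-r(t-u)X_u$. Hence the whole family $(Y_{u,k}(t))_{k,t}$ is independent of $X_u$. For $a\leq N$, the addition formula for Hermite polynomials gives
\begin{equation}\label{eq:add}
r(t-u)^{N-a}H_a(X_t)=\sum_{k=0}^a\binom ak^{1/2}\binom Nk^{-1/2}H_{a-k}(X_u)\,Y_{u,k}(t).
\end{equation}
Let $\phi_a=\sum_t\omega_{n^*}(t)r(t)^{N-a}$. For the degrees $a$ occurring in $f_s$, the exponent $N-a$ is even and at most $64\cdot4^s$. Jensen's inequality then gives $\phi_a\geq\phi(n^*,s)^{64}\geq(2Q)^{-64}$. Multiply \eqref{eq:add} by $b_a\omega_{n^*}(t-u)/\phi_a$ and sum over $u$ and $a$. For $n\leq n^*$, we obtain
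\begin{equation}\label{eq:expand}
B_nf_s=\frac1{n^*}\sum_{|u|<2n^*}\sum_kg_k(X_u)\,M_{u,k}(n),
\end{equation}
where
\[
g_k=\sum_{a\geq k}\frac{b_a}{\phi_a}\binom ak^{1/2}\binom Nk^{-1/2}H_{a-k},\qquad
M_{u,k}(n)=\sum_t\omega_n(t)w(t)\,n^*\omega_{n^*}(t-u)\,Y_{u,k}(t).
\]
Since $\binom ak/\binom Nk\leq(a/N)^k\leq16^{-k}$, we have $\|g_k\|\leq4^{-k}(2Q)^{64}$.

Second step: the increments of $M_{u,k}$. Taking $a=N$ in \eqref{eq:add} and using orthogonality, we see that $\|\sum_tc_tY_{u,k}(t)\|_2\leq\|\sum_tc_tH_N(X_t)\|_2$ for all real $c_t$. The sequence $n^*\omega_{n^*}$ is the Fourier transform of a probability measure $\nu_*$. We apply Lemma~\ref{lem:clock} with $Z_t=H_N(X_t)$ and $\nu_0=|\nu_w|*\nu_*$. After normalization, it provides a nonincreasing $\tau$ with values in $[0,1]$, independent of $u$ and $k$, such that
\begin{equation}\label{eq:M1}
\|M_{u,k}(n)-M_{u,k}(n')\|_2\leq C|\tau(n)-\tau(n')|^{1/2}.
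\end{equation}

We need a second bound when $\sigma_u$ is small. We have $\|Y_{u,k}(t)\|_2^2=\binom Nkp^k(1-p)^{N-k}\leq1$ and
\[
p^2\|Y_{u,k}(t)\|_2^2\leq\binom Nk\Big/\binom{N+2}{k+2}\leq\Big(\frac{k+2}N\Big)^2.
\]
Also $\sigma_t\leq\sigma_u+\sqrt p$, because $\sigma_t$ is the distance in $L^2$ from $X_0$ to $\R X_t$. Thus $w(t)\leq2\sigma_u^2+2p$, and
\begin{equation}\label{eq:M2}
\|M_{u,k}(n)\|_2\leq2(k+2)\delta_u,\qquad\text{where }\delta_u=\sigma_u+1/N.
\end{equation}
A Gaussian polynomial $P$ of degree at most $k$ satisfies $\|P\|_{10}\leq3^k\|P\|_2$ by hypercontractivity \cite[Chapter 5]{Ja}. The geometric mean of \eqref{eq:M1} and \eqref{eq:M2} therefore gives
\[
\|M_{u,k}(n)-M_{u,k}(n')\|_{10}\leq C3^k(k+1)^{1/2}\delta_u^{1/2}\,|\tau(n)-\tau(n')|^{1/4}.
\]
Let $\Xi_{u,k}$ be the maximum of $|M_{u,k}(n)-M_{u,k}(n')|/|\tau(n)-\tau(n')|^{1/8}$ over $n,n'\leq n^*$, with $0/0=0$. We regard $M_{u,k}$ as a process indexed by $\tau(n)\in[0,1]$ and interpolate it linearly. Since $\frac18<\frac14-\frac1{10}$, Kolmogorov's continuity criterion yields
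\begin{equation}\label{eq:Xi}
\|\Xi_{u,k}\|_2\leq C3^k(k+1)^{1/2}\delta_u^{1/2}.
\end{equation}

Third step: passage to $\PP_x$. We claim that
\begin{equation}\label{eq:cond}
\nx{g_k(X_u)\Xi_{u,k}}^2\leq C(k+1)\,\delta_u^{-1}\|g_k\|^2\,\|\Xi_{u,k}\|_2^2.
\end{equation}
If $\sigma_u\leq1/N$, this follows from \eqref{eq:poly} with $W=X_0$ and $d=N$, and from the independence of $X_u$ and $\Xi_{u,k}$. If $\sigma_u>1/N$, write $X_0=r(u)X_u+\sigma_uW$. Then $(W,\Xi_{u,k})$ is independent of $X_u$, and the left-hand side of \eqref{eq:cond} equals
\[
\frac1{\sigma_u}\int g_k(y)^2\,\gamma(z_y)\,\E[\Xi_{u,k}^2\mid W=z_y]\,dF(y),\qquad z_y=\frac{x-r(u)y}{\sigma_u}.
\]
Now \eqref{eq:poly} with $d=k$ proves the claim.

By \eqref{eq:Xi} and \eqref{eq:cond}, $\nx{g_k(X_u)\Xi_{u,k}}\leq C(k+1)(3/4)^kQ^{64}$. In view of \eqref{eq:expand}, we can take
\[
\Xi=\frac1{n^*}\sum_{|u|<2n^*}\sum_k|g_k(X_u)|\,\Xi_{u,k}.\qedhere
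\]
\end{proof}

Lemma~\ref{lem:holder} will be used as follows. Suppose that $|A_n-A_{n'}|\leq\Xi|\tau(n)-\tau(n')|^{1/8}$ on a finite set $\mathcal N$, where $\tau$ takes values in $[0,1]$. Cutting $[0,1]$ into $K$ equal intervals, we find a deterministic subset $\mathcal N_K\subset\mathcal N$ with at most $K$ elements such that
\begin{equation}\label{eq:net}
\max_{n\in\mathcal N}|A_n|\leq\max_{n\in\mathcal N_K}|A_n|+K^{-1/8}\,\Xi.
\end{equation}

\begin{Lemma}\label{lem:band}
Let $R_{s,l}$ be the maximum of $|B_nf_s|$ over the set $\mathcal N$ of those $n$ for which $(n,s)$ has level $l$, with $\max\emptyset=0$. Then $\nx{R_{s,l}}\leq CQ^{-1/4}\|f_s\|$.
\end{Lemma}

\begin{proof}
Assume that $\|f_s\|=1$. Apply Lemma~\ref{lem:holder} with $n^*=\max\mathcal N$, and then \eqref{eq:net} with $K=Q^{520}$. The last term of \eqref{eq:net} has norm at most $C/Q$.

On $\mathcal N_K=\{n_1<n_2<\cdots\}$ we use the Rademacher--Menshov argument. Each difference $B_{n_i}f_s-B_{n_1}f_s$ is a sum of increments over dyadic blocks of indices, with at most one block of each length $2^j$, $0\leq j\leq520l$. On $\mathcal N$ we have $\kappa\leq C/Q$. So, by \eqref{eq:L2} and H\"older's inequality, the squared norms of the increments over the blocks of a given length sum to at most
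\[
CK^{1-\beta}Q^{-\beta}\leq CQ^{-0.7}.
\]
Since also $\nx{B_{n_1}f_s}\leq CQ^{-\beta/2}$, the maximum over $\mathcal N_K$ has norm at most $C(l+1)Q^{-0.35}\leq CQ^{-1/4}$.
\end{proof}

\subsection{Summation over the bands}

For $I\subset[1,S]$, write $f_I=\sum_{s\in I}f_s$. Let $I(n,l)$ be the set of those $s\in[1,S]$ for which $(n,s)$ has level $l$. It is an interval, and $B_n(f-f_0)=\sum_lB_nf_{I(n,l)}$. Therefore \eqref{eq:goal}, and with it Theorem~\ref{thm:max}, follows by summing the next estimate over $l$.

\begin{Lemma}\label{lem:level}
For each $l\geq0$, we have $\nx{\max_n|B_nf_{I(n,l)}|}\leq C(l+1)^2Q^{-1/8}\|f\|$.
\end{Lemma}

\begin{proof}
There are at most $2l+6$ values of $n$ below $64Q^2$. By \eqref{eq:L2}, each of them contributes at most $CQ^{-\beta/2}\|f\|$. From now on, $n\geq64Q^2$.

Let $\rho(t)=\|X_t-X_0\|_2$, which is even and subadditive, and let $L=1100(l+1)$. We call $s\in I(n,l)$ \emph{regular} for $n$ if no $t\in[1,n]$ satisfies $2^{-s-L}<\rho(t)\leq2^{-s+L}$.

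First step: few bands are irregular. Let $s\in I(n,l)$. Since $\phi(n,s)>1/(2Q)$, at least $n/(4Q)$ integers $|t|<n$ satisfy $r(t)^{4^s}\geq1/(4Q)$. For them,
\[
\|X_t-\operatorname{sgn}(r(t))X_0\|_2^2=2(1-|r(t)|)\leq2\cdot4^{-s}\log(4Q)\leq(2Q2^{-s})^2.
\]
Keeping the more frequent sign, we obtain a set $E_s\subset(-n,n)$ such that
\begin{equation}\label{eq:E}
|E_s|\geq\frac n{8Q},\qquad\rho(t-t')\leq4Q2^{-s}\quad(t,t'\in E_s).
\end{equation}

Let $b=\max I(n,l)$. Call an integer $j$ \emph{occupied} if $2^{-j-1}<\rho(t)\leq2^{-j}$ for some $t\in[1,n]$. Take $m$ occupied integers that are at most $b-l-5$ and congruent modulo $3$. The corresponding $t_1,\dots,t_m$ can be ordered so that $\rho(t_{i+1})<\rho(t_i)/4$, and $\rho(t_m)>16Q2^{-b}$. If $t$ is the difference of the sums over two distinct subsets of $\{t_1,\dots,t_m\}$, then
\[
\rho(t)\geq\tfrac23\rho(t_m)>4Q2^{-b}.
\]
By \eqref{eq:E}, the $2^m$ translates of $E_b$ by these sums are disjoint. They lie in $(-n,(m+1)n)$, so $2^m\leq8Q(m+2)$ and $m\leq C(l+1)$.

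It follows that at most $C(l+1)$ integers $j\leq b+L$ are occupied. Every irregular $s$ is within distance $L$ of one of them. Hence $I(n,l)$ consists of at most $C(l+1)^2$ irregular points and at most $C(l+1)^2$ maximal intervals of regular points. The irregular points contribute at most $C(l+1)^2(\sum_sR_{s,l}^2)^{1/2}$, whatever $n$ is. By Lemma~\ref{lem:band}, this has norm at most $C(l+1)^2Q^{-1/4}\|f\|$.

Second step: on regular bands the sequence is nearly periodic. For $s$ regular for $n$, let
\[
q(s)=\min\{t\geq1:\rho(t)\leq2^{-s+L}\},
\]
which does not depend on $n$. By \eqref{eq:E}, two points of $E_s$ are at distance at most $32Q$, so $q(s)\leq32Q<n$. Regularity gives $\rho(q(s))\leq2^{-s-L}$. In particular, $q(s)$ has a constant value $q$ on each maximal regular interval $[a,a']$. By subadditivity and the regularity of $a'$, an induction on $j$ shows that $\rho(jq)\leq2^{-a'-L}$ whenever $jq\leq n$. Consequently,
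\begin{equation}\label{eq:per}
\rho(t-u)\leq2^{1-a'-L}\qquad\text{if }|t|<n,\quad0\leq u<q,\quad t\equiv u\pmod q.
\end{equation}
Let $p_n(u)=\sum_{t\equiv u\ (\mathrm{mod}\ q)}\omega_n(t)$. The sequence $\omega_n$ has total variation $2/n$, so $|p_n(u)-1/q|\leq2/n$. We define
\[
B_{n,q}g=\sum_{u=0}^{q-1}p_n(u)w(u)g(X_u),\qquad\bar B_qg=\frac1q\sum_{u=0}^{q-1}w(u)g(X_u).
\]

Fix $s$ and $d\geq0$. Let $\mathcal N_{s,d}$ be the set of $n$ for which $s$ lies in a maximal regular interval with right endpoint $s+d$. Put $A_n=B_nf_s-B_{n,q(s)}f_s$ and $R'_{s,d}=\max_{n\in\mathcal N_{s,d}}|A_n|$. The inequalities $1-r^j\leq j(1-r)$ and $|r(t)-r(u)|\leq\rho(t-u)$ give
\[
\|f_s(X_t)-f_s(X_u)\|_2\leq2^{s+1}\rho(t-u)\|f_s\|,\qquad|w(t)-w(u)|\leq C\rho(t-u).
\]
By \eqref{eq:per}, $\|A_n\|_2\leq C2^{-L-d}\|f_s\|$ for $n\in\mathcal N_{s,d}$. Lemma~\ref{lem:trace} then gives $\nx{A_n}\leq C2^{-(L+d)/2}\|f_s\|$.

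Since $n$ and $n'$ are powers of $2$, we also have
\[
|B_{n,q}f_s-B_{n',q}f_s|\leq8\Big|\frac1n-\frac1{n'}\Big|\sum_{u=0}^{q-1}w(u)|f_s(X_u)|.
\]
Combine this with \eqref{eq:triv} and with Lemma~\ref{lem:holder} for $n^*=\max\mathcal N_{s,d}$. We see that \eqref{eq:net} applies to $(A_n)$, with the function $(\tau(n)+1/n)/2$ and a variable $\Xi$ of norm at most $CQ^{64}\|f_s\|$. Taking $K=\lceil2^{(L+d)/2}\rceil$, we get
\begin{equation}\label{eq:err1}
\nx{R'_{s,d}}\leq C\big(K^{1/2}2^{-(L+d)/2}+K^{-1/8}Q^{64}\big)\|f_s\|\leq CQ^{-1}2^{-d/16}\|f_s\|.
\end{equation}
For given $n$ and $d$, at most $C(l+1)^2$ values of $s$ satisfy $n\in\mathcal N_{s,d}$. So replacing $B_n$ by $B_{n,q(s)}$ on all regular bands creates an error that is at most $C(l+1)^2\sum_d(\sum_s(R'_{s,d})^2)^{1/2}$ for every $n$. This bound has norm at most $C(l+1)^2Q^{-1}\|f\|$.

Next, \eqref{eq:triv} gives
\begin{equation}\label{eq:err2}
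\nx{B_{n,q}g-\bar B_qg}\leq\frac{2q}n\|g\|\leq\frac{64Q}n\|g\|.
\end{equation}
We apply this to $g=f_{[a,a']}$ and sum over the maximal regular intervals and over all powers of two $n\geq64Q^2$. The cost of replacing $B_{n,q}$ by $\bar B_q$ is again at most $C(l+1)^2Q^{-1}\|f\|$.

Third step: the periodic averages. Put $G_s=\bar B_{q(s)}f_s$ if $s$ is regular for some $n\geq64Q^2$, and $G_s=0$ otherwise. These variables do not depend on $n$. It remains to show that
\begin{equation}\label{eq:last}
\nx{\max_{a\leq a'}\Big|\sum_{s=a}^{a'}G_s\Big|}\leq CQ^{-1/8}\|f\|.
\end{equation}
Lemma~\ref{lem:band}, \eqref{eq:err1} and \eqref{eq:err2} give
\begin{equation}\label{eq:Gs}
\nx{G_s}\leq CQ^{-1/4}\|f_s\|.
\end{equation}

In $L^2(\PP_x)$, let $\Pi_j$ be the orthogonal projection onto the polynomials of degree less than $4^{j+1}$ in the remaining Gaussian variables. Set $\Pi_j=0$ for $j<0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. We have the classical inequality
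\begin{equation}\label{eq:stein}
\nx{\sup_j|\Pi_jG|}\leq C\nx G.
\end{equation}
Indeed, the maximal function of the Ornstein--Uhlenbeck semigroup is bounded on $L^2$ by Stein's theorem \cite[Chapter III]{St}. The differences between $\Pi_j$ and this semigroup at time $4^{-j}$ have a bounded square function, since $\sum_{j\geq0}|\mathbf 1_{m<4^{j+1}}-e^{-m4^{-j}}|^2\leq C$ for every $m\geq0$.

We now check that $G_s$ has little mass in low degrees. Since $H_{m+1}'=\sqrt{m+1}\,H_m$, we can write $f_s=g'$ with $\|g\|\leq2^{-s}\|f_s\|$. If $w(u)>0$, then under $\PP_x$ we have $X_u=r(u)x+\sigma_u\xi$ with $\xi$ standard normal. Expanding $g(X_u)=\sum_mc_mH_m(\xi)$ gives $f_s(X_u)=\sigma_u^{-1}\sum_mc_m\sqrt m\,H_{m-1}(\xi)$. By \eqref{eq:triv},
\[
\nx{\Pi_jf_s(X_u)}\leq\sigma_u^{-1}2^{j+1}\nx{g(X_u)}\leq\sigma_u^{-3/2}2^{j+1-s}\|f_s\|.
\]
As $w(u)\leq\sigma_u^2$, it follows that $\nx{\Delta_jG_s}\leq2^{j+1-s}\|f_s\|$.

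Let $G^{(k)}=\sum_s\Delta_{s-k}G_s$ for $k\geq0$. By orthogonality, \eqref{eq:Gs} and the last bound,
\[
\nx{G^{(k)}}\leq C\min\{Q^{-1/4},2^{-k}\}\,\|f\|.
\]
Since $G_s$ has degree less than $4^{s+1}$, we have
\[
\sum_{s=a}^{a'}G_s=\sum_{k\geq0}(\Pi_{a'-k}-\Pi_{a-k-1})G^{(k)}.
\]
Now \eqref{eq:last} follows from \eqref{eq:stein} and from $\sum_k\min\{Q^{-1/4},2^{-k}\}\leq CQ^{-1/8}$.
\end{proof}

\section{An example of failure for unbounded kernels}\label{sec:ex}

Without the restriction on the correlations in (G.2), no moment condition is sufficient for \eqref{eq:U}, even if it is imposed on all the pairs $(X_0,X_t)$.

\begin{Proposition}\label{prop:ex}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing. There exist an ergodic standard Gaussian sequence and a symmetric kernel $h\geq0$, continuous off the diagonal, such that
\[
\iint\Phi(h)\,dF\,dF<\infty,\qquad\sup_{t\geq1}\E[\Phi(h(X_0,X_t))]<\infty,
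\]
and $\limsup_nU_n(h)=\infty$ almost surely.
\end{Proposition}

For $\Phi(z)=e^z$, the example satisfies the uniform integrability assumption and (A.1) of \cite{DGV}. So $U_n(h)$ converges in $L^1$, but not almost surely.

The construction uses the phenomenon behind Marstrand's counterexample to Khinchin's conjecture \cite{Mar}, in the form below. We include a proof through the number $\Omega(k)$ of prime factors of $k$, counted with multiplicity. The sweeping out property of $\Omega$ is due to Loyd \cite{Lo}.

\begin{Lemma}\label{lem:sweep}
For each $\eps>0$, there are $\lambda\geq1$ and an integer $K^*$ with the following property. For every $y\in\R$, there is $K\in\{1,\dots,K^*\}$ such that $\dist(y+\lambda\log k,\Z)\leq\eps$ for at least half of the integers $k\in[1,K]$.
\end{Lemma}

\begin{proof}
Let $M$ be a large integer, let $K_j=\lceil\exp(e^j)\rceil$ for $M\leq j<2M$, and let $K^*=K_{2M-1}$. Tur\'an's inequality states that $\sum_{k\leq K}(\Omega(k)-\log\log K)^2\leq CK\log\log K$ for $K\geq3$. Hence at least half of the integers $k\leq K_j$ satisfy $|\Omega(k)-j|\leq C\sqrt M$.

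The logarithms of the primes are rationally independent. By Kronecker's theorem, there is $\lambda\geq1$ such that $\lambda\log p$ is as close as we wish to $1/M$ modulo $1$, for all primes $p\leq K^*$. We may thus assume that $\dist(\lambda\log k-\Omega(k)/M,\Z)\leq1/M$ for all $k\leq K^*$.

Given $y$, choose $j$ with $\dist(y+j/M,\Z)\leq1/M$, and take $K=K_j$. The conclusion holds once $(2+C\sqrt M)/M\leq\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
We choose integers $q_j$ inductively, with $q_1=4$ and $q_{j+1}$ a multiple of $4q_j$. Let $\mu$ be the law of $\Theta=2\pi\sum_j\pm1/q_j$, with independent fair signs. This measure is symmetric and atomless, so it defines an ergodic Gaussian sequence.

Given $q_j$, choose $\eps_j>0$ with $\eps_j(1+\Phi(jq_j^2))\leq2^{-j}/10$. Let $\lambda_j$ and $K_j^*$ be given by Lemma~\ref{lem:sweep} for $\eps_j$, and put $Z_m=X_{mq_j}$. Modulo $2\pi$, the angle $q_j\Theta$ equals a number whose absolute value lies between $\frac23\eta$ and $\frac43\eta$, where $\eta=2\pi q_j/q_{j+1}$. For small $\eta$, and whatever the later choices, we therefore have
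\[
\eta/2\leq\|Z_1-Z_0\|_2\leq2\eta,\qquad\|Z_m-Z_0-m(Z_1-Z_0)\|_2\leq Cm^2\eta^2\quad(m\geq1).
\]
For fixed $m,k\geq1$, it follows that $Z_{m+k}-Z_m\to0$ and $(Z_{m+k}-Z_m)/(k(Z_1-Z_0))\to1$ in probability as $\eta\to0$, uniformly in the later choices. We take $q_{j+1}$ so large that, with probability at least $1-2^{-j}$, we have for all $1\leq m,k\leq K_j^*$
\begin{equation}\label{eq:lin}
0<|Z_{m+k}-Z_m|\leq\frac1j,\qquad\lambda_j\Big|\log|Z_{m+k}-Z_m|-\log k-\log|Z_1-Z_0|\Big|\leq\eps_j.
\end{equation}

Choose a continuous function $\psi_j\colon(0,\infty)\to[0,jq_j^2]$ such that
\[
\psi_j(z)=\begin{cases}jq_j^2&\text{if }z\leq1/j\text{ and }\dist(\lambda_j\log z,\Z)\leq2\eps_j,\\
0&\text{if }z\geq2/j\text{ or }\dist(\lambda_j\log z,\Z)\geq3\eps_j.\end{cases}
\]
Let $h(x,y)=\max_j\psi_j(|x-y|)$ for $x\neq y$, and $h(x,x)=0$. Off the diagonal, the maximum is locally over finitely many $j$, so $h$ is continuous there.

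If $\xi$ is standard normal, then $\log|\xi|$ has a bounded unimodal density. Hence $\lambda\log|c\xi|$ modulo $1$ has a density bounded by $C$, uniformly in $\lambda\geq1$ and $c>0$. Thus, for any centered Gaussian pair $(X,Y)$,
\[
\E[\Phi(h(X,Y))]\leq\Phi(0)+C\sum_j\eps_j\Phi(jq_j^2)\leq\Phi(0)+C.
\]
This proves both moment bounds.

By the Borel--Cantelli lemma, \eqref{eq:lin} holds almost surely for all large $j$. For such a $j$, apply Lemma~\ref{lem:sweep} with $y=\lambda_j\log|Z_1-Z_0|$. It gives a $K\leq K_j^*$ such that $h(Z_m,Z_{m+k})\geq jq_j^2$ for at least $K^2/2$ pairs $(m,k)\in[1,K]^2$. With $n=2Kq_j$, we get
\[
U_n(h)\geq\frac2{n^2}\cdot\frac{K^2}2\cdot jq_j^2=\frac j4.\qedhere
\]
\end{proof}

\end{document}
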